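# Polynomial-Time Bayes-Optimal Semi-Blind Estimation of RIS Cascaded Channels for Smooth Data Priors Above a Constant SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-blind estimation of the channels through a reconfigurable intelligent surface (RIS) is a trilinear matrix factorization whose ranks grow with the dimension. We give a polynomial-time algorithm for its posterior mean. We assume i.i.d. Rayleigh fading and a random on-off reflection pattern. The numbers of antennas $M$, elements $N$, users $K$, pilots $T_p$ and slots $T$ grow proportionally, and the signal-to-noise ratio (SNR) exceeds a constant independent of the system size. Under four counting conditions on the dimensions and the pattern, and for Gaussian or other smooth data priors, the ratio of the algorithm's error to the minimum mean square error (MMSE) tends to one. For finite constellations, the limiting excess error is exponentially small in the SNR. When $M>N+K$ and $N>K$, a suitable pattern meets the conditions whenever $T_p>K$ and $T>N+2K+K(N+K-T_p)^+/N$. For continuous data, no pattern or receiver achieves exact noiseless recovery beyond this boundary. When $M>3K$, slightly more than $K$ pilots suffice for any fixed ratio $N/K>1$, provided that $T-T_p>N+2K+2KN/(M-K)$.

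## I. Introduction

### A. Motivation

A RIS can steer signals only if the base station (BS) knows the channel through each element. Pure training spends about $N+2K$ pilot slots on this task, even with a large array [2]. He, Liu, Yuan, Zhang and Liang [1] proposed to let the payload do most of the work. The RIS switches its elements on and off in a known random pattern $S$, and the BS infers channels and data jointly from a noisy observation of $G(S\odot(FX))+HX$.

The goal in [1] is the MMSE estimator, an integral over order $K^2$ variables. The authors approximate it by trilinear approximate message passing (Tri-AMP) and compare the result with a replica prediction. Neither step is rigorous, and two questions remain. Can any efficient receiver attain the MMSE? If so, how few pilots and how short a block does it need?

### B. Contributions

All our results concern i.i.d. Rayleigh fading in the proportional limit of [1]. The achievability results require the SNR to exceed a constant, which we do not compute.

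1. **Bayes optimality in polynomial time.** Under the counting conditions (3), which include $M>N+K$, we compute the posterior mean and sample the posterior to vanishing error for smooth data priors. For finite constellations, the limiting excess over the MMSE is exponentially small in the SNR. The conditions hold at the dimension ratios of the main noisy experiment of [1].

2. **Optimal overhead.** For $M>N+K$ and $N>K$, varying the on-probability across the block extends this guarantee to the whole interior of the region of $(T_p,T)$ in which continuous data and channels are identifiable. Its corner is $T_p=K$, $T=N+3K$.

3. **Surfaces larger than the array.** For $M>3K$ and $N>K$, the guarantee holds with slightly more than $K$ pilots. To leading order, the block is at most $2K$ slots longer than continuous data require with $K$ pilots.

At fixed SNR the posterior keeps a constant relative spread. Its curvature depends on spectral norms of masked products such as $S\odot(FX)$. These norms are not convex in the parameters, and masking can inflate a spectral norm by a factor of order $\sqrt K$.

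We use two ideas to overcome this. First, we build an initial estimate that is a *holomorphic* function of the noise. It therefore has no bias, and Gaussian concentration bounds its error in spectral norm. Second, we clip singular values inside every product in the gradient of the log-posterior. The resulting vector field is generally not a gradient, but it is contractive everywhere. It equals the true gradient on almost all of the posterior mass, which needs to be checked only at the true parameter.

### C. Related Work

The training scheme of [2] uses $N+K+\max\{K-1,\lceil (K-1)N/M\rceil\}$ pilots. The use of on-off patterns for sparse factorization followed by matrix completion is due to [3], and our initialization keeps that order. The tensor receiver of [4] is semi-blind but repeats the data over several blocks. We know of no earlier proof of Bayes optimality for an efficient receiver in the model of [1].

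The methods of [1] descend from bilinear message passing [5] and its replica analysis [6]. These were later found to neglect correlations that can matter at proportional rank [7]. For symmetric factorization at such ranks, [8] reviews efficient optimal denoising under rotational invariance and gives numerical evidence that recovering the factor is hard. Here the known pattern is what makes the factors accessible.

The closest sampling result is that of Nickl and Wang [9]. They combine an initializer with a convex surrogate that matches the negative log-likelihood on a small Euclidean ball. We follow their two-stage plan, but our good set need not be convex and we use no surrogate potential.

Several tools are borrowed. Langevin iterations with exact and inexact drifts are analyzed in [10], [11], and their Hamiltonian interpretation is in [12]. Spectral cutoffs are used for perturbative matrix models in [13]. Searching the row space of the data for sparse rows follows [14]. Splitting Gaussian noise into independent copies is known as data fission [15].

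### D. Organization and Notation

Sections II and III give the model and the problem. Section IV describes the algorithm, Section V states the results, and Section VI concludes. Proofs are in the appendices.

*Notation:* For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\dagger$ the pseudoinverse. A set in a subscript selects columns, and $[U;V]$ stacks vertically. Tuples of matrices carry the Euclidean norm, also written $\|\cdot\|_F$. Distances, gradients and Lipschitz constants refer to this norm and its real inner product. The 2-Wasserstein distance is $\mathcal W$.

The constant $c>0$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the limiting ratios, the pattern parameters and the symbol laws. They do not depend on $K$, the noise level $\sigma$ or the accuracy $\varepsilon$. "W.h.p." means with probability at least $1-e^{-cK}$ for large $K$.

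## II. System Model

The BS receives
$$Y=G(S\odot(FX))+HX+\sigma W.\tag{1}$$
Here $G\in\mathbb C^{M\times N}$, $F\in\mathbb C^{N\times K}$ and $H\in\mathbb C^{M\times K}$ are the RIS–BS, user–RIS and direct channels. The signal is $X\in\mathbb C^{K\times T}$, and the known pattern is $S\in\{0,1\}^{N\times T}$. These matrices and $W$ are independent.

The entries of $G,F,H,W$ are i.i.d. $\mathcal{CN}(0,1/K)$. The entries of $\sqrt K X$ are independent, centered and sub-Gaussian with unit variance. Up to constant factors, this is the scaling of [1] divided by $\sqrt K$. The SNR per antenna is of order $\sigma^{-2}$.

Write $g_n$ for the columns of $G$, $f_n^{\mathsf T}$ for the rows of $F$, and $D_t$ for the diagonal matrix holding column $t$ of $S$. Then
$$Y=AB+\sigma W,\qquad A=[G,H],\quad B=[C;X],\quad C=S\odot(FX).\tag{2}$$

## III. Problem Formulation

### A. Semi-Blind Scheme

Let $X=[X_p,X_d]$ consist of $T_p$ known pilot columns and $T_d=T-T_p$ data columns. Each part has i.i.d. symbols from a fixed law. The data law is *smooth* if it has a positive density $p_x$ on $\mathbb C$ whose logarithm is $C^2$ with bounded Hessian. Examples are the Gaussian law and any finite constellation plus Gaussian transmit distortion. The data law is *finite* if it has finite support.

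We let $K\to\infty$ with $M/K$, $N/K$, $T_p/K$ and $T_d/K$ converging to positive constants. Strict inequalities between dimensions in our hypotheses refer to these limits.

A pattern is *layered* if its entries are independent Bernoulli$(\rho_t)$ variables and the block splits into a fixed number of segments, of lengths proportional to $K$, on each of which $\rho_t\in(0,1)$ is a fixed constant. The pattern of [1] has $\rho_t\equiv\rho$. Put
$$\mathcal D=\{t>T_p:\rho_tN>K\},\qquad \mathcal T=\{1,\dots,T_p\}\cup\mathcal D.$$
Our counting conditions are
$$M>N+K,\quad \sum_{t\le T}(1-\rho_t)>N+K,\quad \sum_{t\le T_p}\rho_t>K,\quad |\mathcal T|>N+K.\tag{3}$$

### B. Bayesian MMSE Estimation

Let $\theta=(G,H,F,X_d)$, $\Phi(\theta)=AB$ and $\mathcal Y=(Y,S,X_p)$. The rescaling $(g_n,f_n)\mapsto(g_n/\lambda,\lambda f_n)$ preserves $\Phi$, and for $|\lambda|=1$ it also preserves the prior. Hence the posterior means of $G$ and $F$ are zero. The meaningful target consists of the cascaded channels, the direct channel and the data:
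$$\Theta=\Theta(\theta)=(g_1f_1^{\mathsf T},\dots,g_Nf_N^{\mathsf T},H,X_d).$$
Define $\mathrm{MSE}(\hat\Theta)=K^{-1}\mathbb E\|\hat\Theta-\Theta\|_F^2$, and let MMSE be its minimum over all estimators. Every randomized estimator satisfies
$$\mathrm{MSE}(\hat\Theta)-\mathrm{MMSE}=K^{-1}\mathbb E\big\|\hat\Theta-\mathbb E[\Theta\mid\mathcal Y]\big\|_F^2.\tag{4}$$

## IV. Semi-Blind Channel Estimation via Clipped Langevin Iteration

### A. Algebraic Initialization

Let $\Omega_n=\{t:s_{nt}=0\}$ and $\Pi_n=\{t\le T_p:s_{nt}=1\}$. Row $n$ of $C$ lies in the row space of $AB$ and vanishes on $\Omega_n$. Under (3), this determines it up to scale w.h.p.

**Algorithm 1.**

1. *Split the noise.* Draw independent copies $W',W''$ of $W$. With $\omega=e^{2\pi\jmath/3}$, set $Y_i=Y+\sigma(\omega^iW'+\omega^{2i}W'')$ for $i=0,1,2$. Then $Y_i=AB+\sqrt3\,\sigma W_i$, where $W_0,W_1,W_2$ are independent and distributed as $W$.

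2. *Separate the elements.* Let $U$ hold the top $N+K$ left singular vectors of $Y_0$, and put $V_i=U^{\mathsf H}Y_i$. Let $u_n$ be the last left singular vector of $(V_0)_{\Omega_n}$, and put $Z_{i,n}=[(V_i)_{\Omega_n},u_n]$. For $i=1,2$, let $P_i$ have rows
$$p_{i,n}=[0,\dots,0,1]\,Z_{0,n}^\dagger\,(Z_{i,n}Z_{0,n}^\dagger)^{-1},$$
and set $C_i=P_iV_i$.

3. *Use the pilots.* For $i=1,2$, let row $n$ of $F_i$ be row $n$ of $(C_i)_{\Pi_n}X_{\Pi_n}^\dagger$.

4. *Estimate the data in $\mathcal D$.* For $t\in\mathcal D$, put $L_t=(D_tF_1)^\dagger$ and $\check x_t=(L_tF_2)^{-1}L_tc_{2,t}$, where $c_{2,t}$ is column $t$ of $C_2$. Collect these vectors in $\check X$.

5. *Complete the factorization.* Put $\check B=[(C_2)_{\mathcal T};[X_p,\check X]]$. Return
$$\hat A=[\hat G,\hat H]=Y_{\mathcal T}\check B^\dagger,\qquad [\hat C;\hat X]=\hat A^\dagger Y,\qquad \hat F=F_2,$$
after resetting the pilot columns of $\hat X$ to $X_p$.

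Write $\hat\theta=(\hat G,\hat H,\hat F,\hat X_d)$, and let $\mathcal Y'$ consist of $\mathcal Y$ and the auxiliary noise. The posterior given $\mathcal Y'$ equals the posterior given $\mathcal Y$.

### B. Removing the Scaling Ambiguity

Consider the affine space
$$\mathcal M=\{\theta:\hat g_n^{\mathsf H}g_n=\|\hat g_n\|^2\text{ for all }n\},$$
and let $\mathcal P$ be the orthogonal projection onto its tangent space. The true parameter almost surely has a unique rescaling $\theta^\star\in\mathcal M$.

Write the true pair as $(\lambda g_n,f_n/\lambda)$ with $g_n$ normalized as in $\mathcal M$. This change of variables has real Jacobian proportional to $|\lambda|^{2(M-K-1)}$. Integrating out $\lambda$ shows that, for smooth data, $\theta^\star$ has conditional density $\pi$ on $\mathcal M$ given $\mathcal Y'$, where
$$\log\pi(\theta)=-\frac K{\sigma^2}\|Y-\Phi(\theta)\|_F^2+\ell(\theta)+\text{const},\tag{5}$$
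$$\ell(\theta)=-K\|H\|_F^2+\sum_{k,\,t>T_p}\log p_x(\sqrt Kx_{kt})+\sum_n\psi(\|g_n\|^2,\|f_n\|^2),$$
$$\psi(a,b)=\log\int_0^\infty u^{M-K-1}e^{-K(au+b/u)}\,du.\tag{6}$$

### C. The Clipped Iteration

Let $\lfloor U\rceil$ be $U$ with its singular values capped at $\kappa=\sqrt\sigma$. This is the projection onto a convex set, so it is 1-Lipschitz. It acts on tuples blockwise. For matrices $U,V$ with assigned centers $\hat U,\hat V$, define
$$U\circ V=\hat UV+U\hat V-\hat U\hat V+\lfloor U-\hat U\rceil\lfloor V-\hat V\rceil.\tag{7}$$
This equals $UV$ when both factors are within $\kappa$ of their centers in spectral norm.

Given $\theta$, compute in order
$$\begin{aligned}
C&=S\odot(F\circ X),\qquad R=Y-G\circ C-H\circ X,\qquad Q=S\odot(G^{\mathsf H}\circ R),\\
v(\theta)&=\big(R\circ C^{\mathsf H},\ R\circ X^{\mathsf H},\ Q\circ X^{\mathsf H},\ (H^{\mathsf H}\circ R+F^{\mathsf H}\circ Q)_d\big).
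\end{aligned}\tag{8}$$
The centers of $G,H,F,X,C$ come from Algorithm 1, and those of $R,Q$ are zero. The subscript $d$ selects the data columns. With ordinary products, $2v$ would be the gradient of $-\|Y-\Phi\|_F^2$. The drift is
$$\mathbf b(\theta)=\mathcal P\Big(\frac{2K}{\sigma^2}v(\theta)+\nabla\ell\big(\hat\theta+\lfloor\theta-\hat\theta\rceil\big)\Big).\tag{9}$$

**Algorithm 2** (accuracy $\varepsilon$). Put $h=c_1\varepsilon\sigma^2/K$ and $I=\lceil c_2\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Starting from $\theta_0=\hat\theta$, iterate
$$\theta_{i+1}=\theta_i+h\,\mathbf b(\theta_i)+\sqrt{2h}\,\mathcal P\xi_i,\tag{10}$$
where all real and imaginary parts of the $\xi_i$ are i.i.d. $\mathcal N(0,1)$. One run outputs $\Psi(\theta_I)$, where $\Psi(\theta)=\Theta(\hat\theta+\lfloor\theta-\hat\theta\rceil)$. An output that is undefined or has norm above $K$ is replaced by zero. The estimate $\hat\Theta$ averages $\lceil1/\varepsilon\rceil$ runs with independent $\xi_i$.

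### D. Finite Constellations

Partition the data slots into a fixed number of intervals, each short enough that deleting it preserves (3). For each interval, run Algorithm 1 without it. Detect each $x_t$ in that interval by rounding the last $K$ entries of $\hat A^\dagger y_t$ to the scaled constellation.

Then run Algorithm 1 on the whole block. Run Algorithm 2 on the coordinates $(G,H,F)$ only, with $X_d$ frozen at the detected value and the $p_x$ term omitted. The detected value serves as the data estimate.

### E. Computational Complexity

We count arithmetic operations, Gaussian draws and evaluations of the fixed-dimensional functions $\nabla\psi$ and $\nabla\log p_x$. A singular value decomposition has cubic cost. Algorithm 1 costs $O(K^4)$. Each step (10) costs $O(K^3)$, the same order as one Tri-AMP iteration. The total is $O(K^4+K^3\varepsilon^{-2}\log(1/\varepsilon))$.

## V. Asymptotic Performance Analysis

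### A. Preliminaries

For a perturbation $\dot\theta=(\dot G,\dot H,\dot F,\dot X_d)$, with $\dot X_p=0$, the differential of $\Phi$ is
$$\mathcal J\dot\theta=\dot AB+A\dot B,\qquad \dot B=[\dot C;\dot X],\qquad \dot C=S\odot(\dot FX+F\dot X).\tag{11}$$
It vanishes on the space of rescalings $\mathcal G=\{(G\Delta,0,-\Delta F,0):\Delta\text{ diagonal}\}$.

**Proposition 1.** Let the pattern be layered and satisfy (3). There is a constant $\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$, the following hold w.h.p.

- **(P1)** For some diagonal $\Lambda$ with $\|\Lambda\|,\|\Lambda^{-1}\|\lesssim1$, each of $\hat G-G\Lambda^{-1}$, $\hat H-H$, $\hat F-\Lambda F$, $\hat X-X$ and $\hat C-\Lambda C$ has spectral norm $O(\sigma)$.
- **(P2)** At the true parameter, $\|\mathcal J\dot\theta\|_F\gtrsim\operatorname{dist}(\dot\theta,\mathcal G)$ for every $\dot\theta$.

The proof is in Appendix A.

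### B. Main Results

**Theorem 1.** Let the pattern be layered and satisfy (3). There are constants $\sigma_0,c,c_1,c_2>0$ such that the following hold for all large $K$, all $0<\sigma\le\sigma_0$ and all $0<\varepsilon\le1/2$.

(a) For a smooth data law,
$$\mathrm{MSE}(\hat\Theta)-\mathrm{MMSE}\lesssim\varepsilon\sigma^2+e^{-cK}.$$
The same bound holds for $K^{-1}\mathbb E\,\mathcal W^2$ between the conditional laws, given $\mathcal Y$, of one run's output and of $\Theta$.

(b) For a finite data law, the procedure of Section IV-D satisfies
$$\mathrm{MSE}(\hat\Theta)-\mathrm{MMSE}\lesssim\varepsilon\sigma^2+e^{-c/\sigma^2}+e^{-cK}.$$

(c) In both cases $\sigma^2\lesssim\mathrm{MMSE}\lesssim\sigma^2+e^{-cK}$. When $\sigma=0$, Algorithm 1 recovers $\Theta$ exactly w.h.p.

For smooth data and fixed $\sigma\le\sigma_0$, the choice $\varepsilon=K^{-1/3}$ therefore gives
$$\mathrm{MSE}(\hat\Theta)/\mathrm{MMSE}\to1\quad\text{with }O(K^4)\text{ operations.}$$

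Call the dimensions *non-identifiable* if the following holds for all large $K$, with $\sigma=0$ and smooth data. For every pilot matrix and every pattern $S\in\mathbb C^{N\times T}$, each estimator recovers $\Theta$ exactly with probability zero.

**Theorem 2.** Let $M>N+K$ and $N>K$. If
$$T_p>K\qquad\text{and}\qquad T>N+2K+\frac KN\,(N+K-T_p)^+,\tag{12}$$
then some layered pattern satisfies (3), so Theorem 1 applies. If either inequality in (12) is strictly reversed, the dimensions are non-identifiable.

**Theorem 3.** Let $M>3K$ and $N>K$. If
$$T_p>K\qquad\text{and}\qquad T_d>N+\frac{2KN}{M-K}+2K,\tag{13}$$
then all conclusions of Theorem 1 hold, at the same order of complexity, with the on-off pattern and initialization of Appendix D. The dimensions are non-identifiable if
$$T_p<K\qquad\text{or}\qquad T_d<N+\frac{2KN-M(T_p-K)}{M-K}.$$

The three theorems are proved in Appendices B, C and D.

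### C. Case Study: The Dimensions of [1]

The main noisy experiment of [1] has $M=256$, $N=128$, $K=20$, $T=300$, $T_p=90$ and $\rho=0.3$. Since $\rho N>K$, all data slots lie in $\mathcal D$. The conditions (3) read $256>148$, $210>148$, $27>20$ and $300>148$. At these ratios, Theorem 1 thus applies with the pattern of [1] unchanged. Part (a) covers Gaussian data, and part (b) covers the QPSK data used there.

For the same $M,N,K$, the corner of (12) is $T_p=20$, $T=188$, while the scheme of [2] uses 167 pilots. Our theorems are asymptotic, so these figures indicate proportions only.

## VI. Conclusions

For Rayleigh fading, smooth data priors and SNR above a constant, the MMSE of the trilinear RIS problem is asymptotically attained in polynomial time under (3). When $M>N+K$ and $N>K$, suitable patterns achieve this with no leading-order overhead beyond what identifiability requires.

The constant $\sigma_0$ is not explicit and may deteriorate near the boundary of (12). Exact optimality for finite constellations at fixed SNR remains open, and our converses do not apply to them. We make no claim about the optimality of Tri-AMP or the validity of the replica formula.

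## Appendix A: Proof of Proposition 1

We use standard facts on nets, extreme singular values of Gaussian matrices and perturbation of singular subspaces. We also use the Gaussian, Talagrand, Bernstein and Hanson–Wright concentration inequalities; see [16].

### A. Random Matrix Bounds

For any on-off pattern, w.h.p.
$$\|A\|,\ \|F\|,\ \|B\|,\ \|W\|,\ \|S\odot(G^{\mathsf H}W)\|\lesssim1,\qquad \min_n\|g_n\|,\ \min_n\|f_n\|\gtrsim1.\tag{14}$$
Only $B$ and $S\odot(G^{\mathsf H}W)$ need comment. Given $S$ and bounded $F,G$, their columns $[D_tF;I_K]x_t$ and $D_tG^{\mathsf H}w_t$ are independent, centered and $O(K^{-1/2})$-sub-Gaussian. A net argument then bounds both norms.

**Lemma 1.** Let the pattern be layered. Fix $F$ obeying its bounds in (14), and fix a constant $\eta_0>0$. Any fixed submatrix of $B$ with at least $\eta_0K$ more columns than rows has, w.h.p., a right inverse of norm $O(1)$.

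*Proof.* Let $b_t\in\mathbb C^p$ be its columns. Pad $v\in\mathbb C^p$ with zeros to $(v_1,v_2)\in\mathbb C^N\times\mathbb C^K$. Then
$$K\,\mathbb E|v^{\mathsf H}b_t|^2=\|\rho_tF^{\mathsf H}v_1+v_2\|^2+\rho_t(1-\rho_t)\sum_n|v_{1n}|^2\|f_n\|^2\gtrsim\|v\|^2.\tag{15}$$

Fix a small $\eta>0$ and an orthogonal projection $P$ of rank at least $\eta K$ on the selected coordinates. As a function of column $t$ of $S$, the quantity $\|P[D_tF;I_K]\|_F$ is convex and $O(1)$-Lipschitz. By (15), its mean square is $\gtrsim\eta K$. Talagrand's inequality makes it $\gtrsim\sqrt{\eta K}$ w.h.p. The Hanson–Wright inequality in $x_t$ then gives $\|Pb_t\|\gtrsim\sqrt\eta$ w.h.p.

Let $B_1$ hold the first $m=\lfloor p-\eta K\rfloor^+$ columns and $B_2$ the rest. W.h.p., each column of $B_1$ is at distance $\gtrsim\sqrt\eta$ from the span of its predecessors. The product of the singular values of $B_1$ is therefore at least $(c\sqrt\eta)^m$. All of them are $O(1)$, so at most $\eta K$ lie below a suitable constant $c_\eta>0$. Hence there is a subspace $\mathcal V$, determined by $B_1$ and of dimension at most $2\eta K+1$, such that
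$$\|B_1^{\mathsf H}v\|\ge c_\eta\operatorname{dist}(v,\mathcal V)\quad\text{for all }v.$$

The matrix $B_2$ is independent of $\mathcal V$ and has at least $\eta_0K$ columns. By (15) and Bernstein's inequality, a fixed unit vector satisfies $\|B_2^{\mathsf H}v\|\gtrsim1$ w.h.p., with constants independent of $\eta$. A net of constant mesh on the unit sphere of $\mathcal V$ has $e^{O(\eta K)}$ points. For small $\eta$, we obtain $\|B_2^{\mathsf H}v\|\gtrsim\|v\|$ on all of $\mathcal V$.

Finally, write any $v$ as $v'+v''$ with $v'\in\mathcal V$ and $v''\perp\mathcal V$. Then $\|v''\|\lesssim\|B_1^{\mathsf H}v\|$ and $\|v'\|\lesssim\|B_2^{\mathsf H}v\|+\|v''\|$. ∎

Let $B^{(n)}$ be $B_{\Omega_n}$ without row $n$. Call the system *regular* if its channels and signals obey (14) and the following inverses exist with norm $O(1)$:

- left inverses of $A$ and of $D_tF$ for all $t\in\mathcal D$;
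- right inverses of $B_{\mathcal T}$, and of $B^{(n)}$ and $X_{\Pi_n}$ for all $n$.

Under (3) the system is regular w.h.p. By Hoeffding's inequality, each listed matrix has an excess of order $K$ in nonzero rows or in columns, as appropriate. The first group is Gaussian, and Lemma 1 covers the second. For $B^{(n)}$ and $X_{\Pi_n}$ we first condition on row $n$ of $S$, which determines the column set and does not affect the entries.

The rest of this appendix uses only regularity and the Gaussian law of the noise.

### B. Proof of (P2)

Let $z=\|\mathcal J\dot\theta\|_F$ and $E=A^\dagger\dot A$. After subtracting an element of $\mathcal G$, we may assume $E_{nn}=0$ for $n\le N$. By (11),
$$A^\dagger\mathcal J\dot\theta=EB+\dot B.$$
Row $n$ of $\dot B$ vanishes on $\Omega_n$. The right inverses of the $B^{(n)}$ thus bound the first $N$ rows of $E$ by $O(z)$ in Frobenius norm. It follows that $\|\dot C\|_F\lesssim z$.

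On $\Pi_n$, row $n$ of $\dot C$ equals $\dot f_n^{\mathsf T}X_{\Pi_n}$, so $\|\dot F\|_F\lesssim z$. For $t\in\mathcal D$ we have $D_tF\dot x_t=\dot c_t-D_t\dot Fx_t$, so $\|\dot B_{\mathcal T}\|_F\lesssim z$. Restricting (11) to $\mathcal T$ gives $\|\dot A\|_F\lesssim z$. Applying $A^\dagger$ to all of (11) then gives $\|\dot B\|_F\lesssim z$. Hence $\|\dot\theta\|_F\lesssim z$. ∎

### C. A Spectral Bound for Holomorphic Errors

A set $\mathcal U$ is *balanced* if $\zeta\mathcal U\subseteq\mathcal U$ for all complex $|\zeta|\le1$.

**Lemma 2.** Let $\mathcal U$ be a balanced set on which $\|W\|\lesssim1$, with $\mathbb P(W\in\mathcal U)\ge1/2$. Let $E$ map $\mathcal U$ to matrices with $O(K)$ rows and columns, with $E(0)=0$. Suppose that $\zeta\mapsto E(\zeta W)$ is holomorphic in the unit disc for each $W\in\mathcal U$. Suppose also that, for all $W,\tilde W\in\mathcal U$,
$$\|E(W)-E(\tilde W)\|_F\le\tau\,(1+\|E(W)\|)\,\|W-\tilde W\|_F.\tag{16}$$
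If $\tau$ is below a small constant, then $\|E\|\lesssim\tau$ on a balanced set $\mathcal U'\subseteq\mathcal U$ with $\mathbb P(\mathcal U\setminus\mathcal U')\le e^{-K}$.

*Proof.* Taking $W=0$ in (16) shows that $E$ is bounded, and hence also Lipschitz. By the mean value property, $E(\zeta W)$ averages to zero over $|\zeta|=1$. Both $\mathcal U$ and the law of $W$ are invariant under these rotations, so $\mathbb E[E\,1_{\mathcal U}]=0$.

Let $m$ be a median of $\|E\|$ conditional on $\mathcal U$. Put $\mathcal V=\{W\in\mathcal U:\|E(W)\|\le m\}$ and $L=\tau(1+m)$. For unit vectors $u,v$, let $\varphi=\operatorname{Re}u^{\mathsf H}Ev$, and let $\mu$ be a median of $\varphi$ conditional on $\mathcal V$. The sets $\mathcal V_\pm=\mathcal V\cap\{\pm(\varphi-\mu)\ge0\}$ each have probability at least $1/8$.

Applying (16) with its first argument in $\mathcal V_\pm$ gives $|\varphi(W)-\mu|\le L\max_\pm\operatorname{dist}(W,\mathcal V_\pm)$ on $\mathcal U$. By Gaussian concentration,
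$$\mathbb P\{W\in\mathcal U:|\varphi-\mu|>tL\}\le16e^{-Kt^2/2}.$$
Since $\varphi$ has mean zero on $\mathcal U$, this also gives $|\mu|\lesssim L/\sqrt K$.

Take $t$ to be a large constant and apply a union bound over $1/4$-nets for $u$ and $v$. We obtain $\|E\|\lesssim L$ outside a set of probability $e^{-2K}$. In particular $m\lesssim\tau(1+m)$. For small $\tau$ this forces $m\le1$, so $\|E\|\lesssim\tau$ outside that set.

Apply this bound to $\zeta W$ for every $K$-th root of unity $\zeta$. Inequality (16) extends it to the unit circle, and the maximum principle extends it to the disc. Take $\mathcal U'$ to be the set of $W\in\mathcal U$ for which $\sup_{|\zeta|\le1}\|E(\zeta W)\|$ obeys the resulting bound. ∎

### D. Proof of (P1)

Fix a regular system and $W_0$ with $\|W_0\|\lesssim1$, and let $\sigma$ be small.

*Preconditioners.* The matrix $AB$ has $N+K$ nonzero singular values, all $\asymp1$. Hence $A_0=U^{\mathsf H}A$ has a bounded inverse. Let $a_n^{\mathsf T}$ be row $n$ of $A_0^{-1}$.

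The matrix $A_0B_{\Omega_n}$ has $N+K-1$ singular values $\asymp1$, and $a_n^{\mathsf T}A_0B_{\Omega_n}=0$. So $u_n$ is within $O(\sigma)$ of a unit vector parallel to $\bar a_n$. It follows that $\lambda_n=1/(a_n^{\mathsf T}u_n)$ satisfies $|\lambda_n|\asymp1$, and that $Z_{0,n}^\dagger$ is a right inverse of norm $O(1)$. Put $\Lambda=\operatorname{diag}(\lambda_n)$.

*Step 2.* For $i=1,2$, regard $P_i$ as a function of $W_i$ on a spectral ball of constant radius that contains $W_i$ w.h.p. There $Z_{i,n}Z_{0,n}^\dagger$ is within $O(\sigma)$ of the identity, so $P_i$ is holomorphic.

At $W_i=0$ we have $\lambda_na_n^{\mathsf T}Z_{i,n}=[0,\dots,0,1]$. Thus $p_{i,n}(0)=\lambda_na_n^{\mathsf T}$, $\|P_i(0)\|\lesssim1$ and $C_i(0)=\Lambda C$.

For two noise values, the second marked by a tilde,
$$(p_{i,n}-\tilde p_{i,n})\tilde Z_{i,n}Z_{0,n}^\dagger=-p_{i,n}(Z_{i,n}-\tilde Z_{i,n})Z_{0,n}^\dagger.$$
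Summing squared norms over $n$ gives
$$\|P_i-\tilde P_i\|_F\lesssim\sigma\|P_iU^{\mathsf H}(W_i-\tilde W_i)\|_F\le\sigma\|P_i\|\,\|W_i-\tilde W_i\|_F.$$
Lemma 2 therefore applies to $P_i-P_i(0)$ with $\tau\asymp\sigma$. On the resulting balanced set, $\|C_i-\Lambda C\|\lesssim\sigma$, and $C_i$ is $O(\sigma)$-Lipschitz.

*Step 3.* The map $C_i\mapsto F_i$ is complex-linear and $O(1)$-Lipschitz, and it sends $\Lambda C$ to $\Lambda F$. A second application of Lemma 2 gives $\|F_i-\Lambda F\|\lesssim\sigma$ on a smaller balanced set, which still contains $W_i$ w.h.p.

*Step 4.* Fix $W_1$ in that set. Then $\|L_t\|\lesssim1$ and $L_tD_t=L_t$. For $W_2$ in that set, $L_tF_2$ is within $O(\sigma)$ of the identity. So $\check X$ is holomorphic in $W_2$, and it equals $X_{\mathcal D}$ at $W_2=0$. The identity
$$L_t\tilde F_2(\check x_t-\tilde{\check x}_t)=L_t(c_{2,t}-\tilde c_{2,t})-L_t(F_2-\tilde F_2)\check x_t$$
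gives (16) for $\check X-X_{\mathcal D}$ with $\tau\asymp\sigma$. A third application of Lemma 2 yields $\|\check X-X_{\mathcal D}\|\lesssim\sigma$ w.h.p.

*Step 5.* Now $\check B$ is within $O(\sigma)$ of $[\Lambda C;X]_{\mathcal T}$ in spectral norm, and the latter has a bounded right inverse. Also $Y=[G\Lambda^{-1},H][\Lambda C;X]+\sigma W$ with $\|W\|\lesssim1$. The two least-squares solves therefore have spectral error $O(\sigma)$. For $\sigma=0$, every step is exact. ∎

## Appendix B: Proof of Theorem 1

Apart from the detection step in part (b), we use only (14), (P1), (P2) and $M>K$.

### A. The Drift Is Contractive

Assume (14), (P1) and (P2). Passing from $(G\Lambda^{-1},\Lambda F)$ to $\theta^\star$ rescales each pair by $1+O(\sigma)$. Hence these properties also hold at $\theta^\star$, with $\Lambda$ equal to the identity. We claim that, for all $\theta,\theta'\in\mathcal M$,
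$$\langle\mathbf b(\theta)-\mathbf b(\theta'),\theta-\theta'\rangle\le-\alpha\|\theta-\theta'\|_F^2,\qquad \|\mathbf b(\theta)-\mathbf b(\theta')\|_F\le\beta\|\theta-\theta'\|_F,\tag{17}$$
where $\alpha\asymp\beta\asymp K/\sigma^2$.

*Linear part.* Let $\dot\theta$ be tangent to $\mathcal M$, and let $\gamma=(G^\star\Delta,0,-\Delta F^\star,0)$. Projecting column $n$ of the $G$ block onto $\hat g_n$ gives
$$\|\dot\theta-\gamma\|_F^2\ge\sum_n|\Delta_{nn}|^2\|\hat g_n\|^2\gtrsim\|\gamma\|_F^2.$$
Thus $\operatorname{dist}(\dot\theta,\mathcal G)\gtrsim\|\dot\theta\|_F$.

Let $\hat{\mathcal J}$ be (11) with $G,H,F,X,C$ replaced by their centers. Masking does not increase the Frobenius norm. So (P1) shows that $\hat{\mathcal J}$ differs from the differential at $\theta^\star$ by $O(\sigma)$ in operator norm. With (P2), this gives $\|\hat{\mathcal J}\dot\theta\|_F\asymp\|\dot\theta\|_F$ for tangent $\dot\theta$.

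*Clipped terms.* If the last term of (7) is deleted throughout (8), then $v$ becomes $\text{const}-\hat{\mathcal J}^{*}\hat{\mathcal J}(\theta-\hat\theta)$. A product of two clipped $O(1)$-Lipschitz maps is $O(\kappa)$-Lipschitz. Going through (8) in order therefore gives
$$v(\theta)=-\hat{\mathcal J}^{*}\hat{\mathcal J}(\theta-\hat\theta)+r(\theta),$$
where $r$ is globally $O(\kappa)$-Lipschitz.

*Prior term.* Let $u$ have density proportional to the integrand in (6). Then $\nabla\psi=-K(\mathbb Eu,\mathbb Eu^{-1})$, and $\nabla^2\psi$ is $K^2$ times the covariance matrix of $(u,u^{-1})$. Since $e^{-Kb/u}$ increases with $u$, comparison with the Gamma law gives the first relation below. Integration by parts gives the second:
$$\mathbb Eu^{-1}\le\frac{Ka}{M-K-1},\qquad a\,\mathbb Eu=\frac{M-K}K+b\,\mathbb Eu^{-1}.\tag{18}$$

The Brascamp–Lieb inequality [17] states that $\operatorname{Var}\varphi\le\mathbb E[\varphi'^2/V'']$ under a density $e^{-V}$ on $\mathbb R$ with $V''>0$. In the variable $\log u$ we have $V''=K(au+b/u)$, so
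$$\operatorname{Var}u\le\frac{\mathbb Eu}{Ka},\qquad\operatorname{Var}u^{-1}\le\frac{\mathbb Eu^{-1}}{Kb}.$$
On the convex set of clipped parameters, $\|g_n\|\asymp\|f_n\|\asymp1$. Hence $\nabla^2\ell$ has norm $O(K)$ there.

For small $\sigma$, the linear part of (9) dominates the other two. This proves (17).

### B. The Drift Is Exact on Most of the Posterior

Let $\mathcal E\subset\mathcal M$ be the set on which the seven matrices $G,H,F,X,C,R,Q$, formed with ordinary products, are within a large constant times $\sigma$ of their centers in spectral norm. For small $\sigma$, no clipping occurs on $\mathcal E$. There $\mathbf b$ is the gradient of $\log\pi$ on $\mathcal M$, and $\Psi=\Theta$.

At $\theta^\star$ we have $R=\sigma W$, and $Q$ equals $\sigma S\odot(G^{\mathsf H}W)$ up to a bounded diagonal factor. By (14) and (P1), $\theta^\star\in\mathcal E$ w.h.p. Since $\pi$ is the conditional law of $\theta^\star$,
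$$\mathbb E\,\pi(\mathcal E^c)=\mathbb P(\theta^\star\notin\mathcal E)\le e^{-cK}.$$

Call $\mathcal Y'$ *good* if (17) holds, $Y$ and the centers have bounded spectral norms, $\|\hat g_n\|,\|\hat f_n\|\gtrsim1$, and $\pi(\mathcal E^c)\le e^{-cK}$. By Markov's inequality, with a smaller $c$, $\mathcal Y'$ is good w.h.p.

### C. Convergence of the Iteration

**Lemma 3.** Let $\nu$ be a bounded positive $C^2$ probability density on $\mathbb R^p$ with finite second moment. Let $\mathbf b$ satisfy (17), and put $\delta=\|\mathbf b-\nabla\log\nu\|_{L^2(\nu)}$. If $h\le\alpha/\beta^2$, the laws $\nu_i$ of the chain $\theta_{i+1}=\theta_i+h\mathbf b(\theta_i)+\sqrt{2h}\,\xi_i$ satisfy
$$\mathcal W(\nu_i,\nu)\le(1-\alpha h/2)^i\,\mathcal W(\nu_0,\nu)+\frac2\alpha\big(\delta+\beta\sqrt{hp}\big).$$

*Proof.* By (17), the map $\theta\mapsto\theta+h\mathbf b(\theta)$ contracts distances by the factor $1-\alpha h/2$. It therefore suffices to show that one step moves $\nu$ by at most $h(\delta+\beta\sqrt{hp})$.

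Solve $z''=\nabla\log\nu(z)$ with $z(0)\sim\nu$ and independent $z'(0)=\xi\sim\mathcal N(0,I_p)$. Energy is conserved and $\nu$ is bounded, so the solution exists for all time. By Liouville's theorem, the flow preserves the joint law of $(z,z')$. With $r=\sqrt{2h}$,
$$z(r)-\big(z(0)+h\mathbf b(z(0))+r\xi\big)=\int_0^r(r-s)\big[\nabla\log\nu(z(s))-\mathbf b(z(0))\big]\,ds.$$
The bracket has $L^2$ norm at most $\delta+\beta s\sqrt p$. Since $z(r)\sim\nu$, integrating gives the required bound. ∎

### D. Parts (c) and (a)

We begin with (c). By (P1), $\|\Theta(\hat\theta)-\Theta\|_F^2\lesssim\sigma^2K$ w.h.p. This includes exact recovery at $\sigma=0$.

Truncate this estimator as in Algorithm 2. Since $\mathbb E\|\Theta\|_F^4\lesssim K^2$, the Cauchy–Schwarz inequality shows that exponentially rare events contribute exponentially little to the squared error of any truncated estimator. This proves the upper bound on the MMSE.

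For the lower bound, reveal all parameters except $H$. The remaining model is linear and Gaussian, so Jensen's inequality gives
$$\mathrm{MMSE}\ge\frac M{K^2}\,\mathbb E\operatorname{tr}\big(I_K+\sigma^{-2}XX^{\mathsf H}\big)^{-1}\ge\frac{M/K}{1+T/(K\sigma^2)}\gtrsim\sigma^2.$$

For (a), fix a good $\mathcal Y'$. To control the tails of $\pi$, let $\nu\propto\pi\chi$, where
$$\chi(\theta)=\exp\Big(-\big((\|\theta-\hat\theta\|_F^2-K)^+\big)^3\Big).$$
For small $\sigma$, $\chi=1$ near $\mathcal E$. Hence $\nu\le2\pi\chi$, and $\nu$ is within $O(e^{-cK})$ of $\pi$ in total variation.

The density $\nu$ is $C^2$ because $M-K>2$. It is bounded because $\|g_n\|\ge\|\hat g_n\|$ on $\mathcal M$ and a density with bounded log-Hessian is bounded.

The difference $\mathbf b-\nabla\log\nu$ vanishes on $\mathcal E$. Elsewhere, by (5), (17) and (18), its norm is at most $\sigma^{-2}$ times a fixed polynomial in $K$ and $\|\theta-\hat\theta\|_F$. Any such polynomial times $\chi$ is at most $K^{O(1)}$. Therefore
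$$\delta\le\sigma^{-2}e^{-cK},\qquad\mathcal W^2(\nu_0,\nu)\lesssim\sigma^2K+e^{-cK}.$$

Apply Lemma 3 on $\mathcal M$, whose dimension is $O(K^2)$, with $c_1$ small and $c_2$ large. It gives
$$\mathcal W^2(\nu_I,\nu)\lesssim\varepsilon\sigma^2K+e^{-cK}.$$
The map $\Psi$ is $O(1)$-Lipschitz, has norm $O(\sqrt K)$ and equals $\Theta$ on $\mathcal E$. Push both laws forward by $\Psi$ and average over $\mathcal Y'$, treating rare events as above. Convexity of $\mathcal W^2$ lets us condition on $\mathcal Y$ in place of $\mathcal Y'$. This proves the sampling claim.

Given $\mathcal Y'$, let $w$ be the Wasserstein distance between one run's output and the posterior of $\Theta$. The mean of that output is within $w$ of $\mathbb E[\Theta\mid\mathcal Y]$. Its total variance is at most $2w^2$ plus twice the posterior variance, and the latter has expectation $K\cdot\mathrm{MMSE}$. Averaging $\lceil1/\varepsilon\rceil$ runs and using (4) and part (c) proves (a).

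### E. Part (b)

Let slot $t$ lie in a deleted interval. The corresponding $\hat A$, and the event on which it satisfies (P1), are independent of $(x_t,w_t)$. On that event, the last $K$ entries of $\hat A^\dagger y_t$ equal
$$x_t+E_1[D_tF;I_K]x_t+\sigma E_2w_t,\qquad\|E_1\|\lesssim\sigma,\quad\|E_2\|\lesssim1,$$
where $E_1,E_2$ are independent of $(x_t,w_t)$. Each error entry is $O(\sigma/\sqrt K)$-sub-Gaussian, while constellation points are $\gtrsim K^{-1/2}$ apart. The detected matrix $\bar X_d$ thus satisfies
$$K^{-1}\mathbb E\|\bar X_d-X_d\|_F^2\lesssim e^{-c/\sigma^2}+e^{-cK}.$$

Suppose first that the chain is frozen at the true $X_d$. The channel components of the drift still satisfy (17). The proof of (a), conditioned also on $X_d$, shows that the average approximates $\mathbb E[\Theta\mid\mathcal Y,X_d]$ with the accuracy in (a).

These drift components are also $\beta$-Lipschitz in the frozen value. Two chains with the same noise, frozen at $\bar X_d$ and at $X_d$, therefore stay within $(2\beta/\alpha)\|\bar X_d-X_d\|_F$ of each other. It follows that
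$$K^{-1}\mathbb E\big\|\hat\Theta-\mathbb E[\Theta\mid\mathcal Y,X_d]\big\|_F^2\lesssim\varepsilon\sigma^2+e^{-c/\sigma^2}+e^{-cK}.$$
By the conditional Jensen inequality, the left side dominates (4). ∎

## Appendix C: Proof of Theorem 2

### A. Achievability

Fix a small $\eta>0$ and choose the on-probabilities as follows.

- Give $(1+\eta)K$ pilot slots the level $1-\eta/3$.
- If $T_p\le N+K$ in the limit, give $N+K-T_p+\eta K$ data slots the level $K/N+\eta$.
- Give all other slots the level $\eta$.

By (12) and $N>K$, these segments fit and their levels lie in $(0,1)$. The last two conditions in (3) hold by construction. Moreover,
$$\sum_t(1-\rho_t)=T-K-\frac KN(N+K-T_p)^+-O(\eta K),$$
which exceeds $N+K$ for small $\eta$ by (12).

### B. Converse

Let $M>K$, and fix $S$ and $X_p$. Suppose that $\dim\ker\mathcal J>N$ almost everywhere. Normalize the first row of $G$ to ones. The remaining parameters have a density and are almost surely in bijection with $\Theta$.

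Outside a null set, $\Phi$ has locally constant rank smaller than the number of these parameters. In suitable local coordinates it is therefore a projection with fibers of positive dimension. An estimator is correct at no more than one point of each fiber. By Fubini's theorem, it is correct with probability zero.

It remains to find kernel directions beyond the $N$ dimensions of $\mathcal G$.

1. If $T_p<K$, choose a $K\times K$ matrix $\Xi\ne0$ with $\Xi X_p=0$. Then $(0,H\Xi,F\Xi,-\Xi X_d)$ lies in $\ker\mathcal J\setminus\mathcal G$.

2. Let $M>N+K$, and restrict the columns of $\dot A$ to the column space of $A$. Then $\mathcal J$ maps $(N+K)^2+NK+KT_d$ dimensions into $(N+K)T$ dimensions. The kernel has dimension greater than $N$ if $T<N+2K-1+K(N+K-T_p)/N$.

3. Let $M>N+K$, set $\dot X=0$, and restrict the columns of $\dot A$ to the column space of $G$. Then $\mathcal J$ maps $N(N+2K)$ dimensions into $NT$ dimensions. The kernel has dimension greater than $N$ if $T<N+2K-1$.

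These cases cover every strict reversal of (12). ∎

## Appendix D: Proof of Theorem 3

*Converse.* The case $T_p<K$ was treated in Appendix C. In general, $\mathcal J$ maps $M(N+K)+NK+KT_d$ dimensions into $MT$ dimensions. Under the stated upper bound on $T_d$, the difference is of order $K^2$ and so exceeds $N$. The argument of Appendix C-B applies.

*Pattern.* Let $J=\lfloor N/(M-K)\rfloor+1$, computed from the limiting ratios. Split the RIS into $J$ parts of $N'=N/J$ elements each, up to rounding. Since $M>3K$ and $N>K$, we have $K<N'<M-K$. By (13), $T_d/J>N'+2K$.

Switch the whole RIS off during the pilots. Give each part $T_d/J$ data slots, during which all other parts are off. For a small $\eta>0$, divide these slots into three segments:

- a reference segment $\mathcal R$ of length $(1+\eta)K$, with the whole part on;
- a Bernoulli segment $\mathcal D$ of length $N'+\eta K$ and level $K/N'+\eta$;
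- a Bernoulli segment of level $\eta$, filling the remaining slots.

In expectation, each element is off in $T_d/J-2K-O(\eta K)>N'$ of its part's Bernoulli slots.

*Reduction to a regular system.* Fix one part, and let $G,F,A,C$ refer to it. Split the observation into two copies with independent noise, as in Step 1 of Algorithm 1. Let $V$ hold the top $K$ right singular vectors of the first copy of $Y_{\mathcal R}$.

The noiseless value of $Y_{\mathcal R}$ is $A[F;I_K]X_{\mathcal R}$, which w.h.p. has $K$ nonzero singular values, all $\asymp1$. Hence $\Gamma=X_{\mathcal R}V$ and $\Gamma^{-1}$ are bounded for small $\sigma$.

In the second copy, replace $Y_{\mathcal R}$ by $Y_{\mathcal R}V$, whose noise is still i.i.d. Gaussian. For the parameters $(G,H\Gamma,F\Gamma,\Gamma^{-1}X)$, these $K$ virtual slots carry the known pilot matrix $I_K$. Form a subsystem from them, treating the two Bernoulli segments and the original pilot slots as data.

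This subsystem is regular w.h.p., for the following reasons.

- The conditions on $A$ and $D_tF$ follow from $M>N'+K$ and the level of $\mathcal D$. Also $X_{\Pi_n}=I_K$.
- The original pilot slots contribute the columns $[0;\Gamma^{-1}X_p]$, so $B^{(n)}$ is block triangular. One block is $\Gamma^{-1}X_p$. The other has $N'-1$ rows of $C$ and more than $N'$ Bernoulli columns. Lemma 1 applies to both.
- In $B_{\mathcal T}$, subtract $F\Gamma$ times the last $K$ rows from the first $N'$ rows. The result is block triangular, with blocks $I_K$ and $-((\mathbf 1-S)\odot(FX))_{\mathcal D}$, where $\mathbf 1$ is the all-ones matrix. Lemma 1 applies to the complementary pattern.

*Property (P1).* By Appendix A-D, Algorithm 1 estimates $[G\Lambda^{-1},H\Gamma]$, $\Lambda F\Gamma$ and $\Gamma^{-1}X_p$ with spectral error $O(\sigma)$. Multiplying the last estimate by $X_p^\dagger$ gives $\Gamma^{-1}$ to the same accuracy, so $\Gamma$ can be removed.

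Applying the corrected $\hat A^\dagger$ to all slots of the part estimates $\Lambda C$ and $X$ there. Assemble the $J$ parts, take $\hat H$ from any one of them, and set $\hat X_p=X_p$. Since $J$ is constant, (P1) holds for the full system.

*Property (P2).* Let $\dot\theta$ perturb the full system, and put $z=\|\mathcal J\dot\theta\|_F$. For one part, let $\Xi=\dot X_{\mathcal R}V\Gamma^{-1}$. The perturbation
$$(\dot G,\ \dot H+H\Xi,\ \dot F+F\Xi,\ \dot X-\Xi X)$$
has the same first-order effect on the subsystem as $\dot\theta$, and it leaves the virtual pilots fixed. By Appendix A-B, it is within $O(z)$ of a rescaling.

On the original pilot slots its last component is $-\Xi X_p$, so $\|\Xi\|_F\lesssim z$. Thus $(\dot G,\dot H,\dot F)$ is within $O(z)$ of a rescaling. Subtract this rescaling and apply $A^\dagger$ to (11). This bounds $\dot X$ by $O(z)$ on all slots of the part. Summing over the parts gives (P2).

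Appendix B now applies to the full system. For finite constellations, detection is done part by part with the corrected $\hat A$. This is valid because deleting a short interval preserves every strict inequality above. ∎
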